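# A short proof of Flynn's theorem on 1-optimality and average optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time, countable state Markovian decision model with bounded incomes, and a class of policies that contains, for every $\varepsilon>0$, a policy that is $\varepsilon$-average optimal within the class. Flynn (1976) proved that every member of the class that is 1-optimal within it is also average optimal within it. We give a short, direct and self-contained proof. The positive part of the regret against a fixed competitor is shown to vanish in a discounted mean, and a telescoping sum of squares then shows that it grows sublinearly.

*Key words and phrases.* Dynamic programming, Markovian decision process, 1-optimality, average optimality, Tauberian theorem.

## 1. Introduction

We work in the model of Blackwell (1965), with the notation of Flynn (1976). The state space $S$ is countable and the action space $A$ is finite. Taking action $a$ in state $s$ earns an income $i(s,a)$ and leads to state $s'$ with probability $q(s'\mid s,a)$. Except in Section 4, we assume that $|i(s,a)|\le M$ for a constant $M>0$. Policies may be randomized and may depend on the whole history. Write $r_j(s,\pi)$ for the expected income in period $j$ under the policy $\pi$ from the initial state $s$, and put

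$$V^n(s,\pi)=\sum_{j=1}^n r_j(s,\pi),\qquad V_\beta(s,\pi)=\sum_{j=1}^\infty\beta^{j-1}r_j(s,\pi),\qquad n\ge0,\quad 0<\beta<1 .$$

Let $\Omega$ be any class of policies. Two criteria concern us. The first goes back to Blackwell (1962); in the form below it is the 0-discount optimality of Veinott (1969).

**Definition 1.** A policy $\pi_*$ is *1-optimal in $\Omega$* if

$$\liminf_{\beta\to1-}\,\bigl(V_\beta(s,\pi_*)-V_\beta(s,\pi)\bigr)\ge0,\qquad s\in S,\ \pi\in\Omega. \tag{1}$$

The second compares long-run average gains, in the tradition of Derman (1966).

**Definition 2.** Let $\varepsilon\ge0$. A policy $\sigma$ is *$\varepsilon$-average optimal in $\Omega$* if

$$\liminf_n\,\bigl(V^n(s,\sigma)-V^n(s,\pi)\bigr)/n\ge-\varepsilon,\qquad s\in S,\ \pi\in\Omega. \tag{2}$$

When $\varepsilon=0$, it is *average optimal in $\Omega$*.

The words "in $\Omega$" are dropped when $\Omega$ contains all policies.

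For finite $S$, a 1-optimal policy is average optimal. For countable $S$ this can fail, even for a policy that maximizes the discounted return for all $\beta$ near 1 (Flynn (1974)). Flynn (1976, Theorem 3) then showed that a 1-optimal member of $\Omega$ is average optimal in $\Omega$ provided that, for every $\varepsilon>0$, some member of $\Omega$ is $\varepsilon$-average optimal in $\Omega$. Our purpose is to give a simpler proof of this theorem, with the same hypotheses and conclusion.

## 2. Outline and discussion

The theorem and its entire proof appear in Section 3. Section 4 shows that the bound on incomes cannot be dropped, and Section 5 proves a supplementary inequality. The proof of the theorem uses neither of these two sections.

The difficulty is Tauberian. The Hardy–Littlewood theorem says that if the Abel means of a bounded sequence converge, then its Cesàro means converge to the same limit. But (1) supplies only a one-sided bound, and the Abel means of $r_j(s,\pi)-r_j(s,\pi_*)$ need not converge. Bishop, Feinberg and Zhang (2014) describe the ways in which upper and lower Abel and Cesàro limits can then differ.

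Flynn's proof, the only earlier one we know, meets this difficulty with a stability estimate that is uniform over sequences with a given bound (his Lemma 1). He proves it by contradiction, extracting a sequence of bad horizons, placing a window around each, and splitting the discounted series into four ranges. He then compares $\pi_*$ with a subsequence of increasingly good policies, and those policies with the competitor $\pi$.

We remove $\varepsilon$ *before* the Tauberian step. An $\varepsilon$-average optimal policy nearly dominates both $\pi$ and $\pi_*$, so it nearly dominates the larger of their returns at each horizon. It therefore controls the *positive part* of the regret $V^n(s,\pi)-V^n(s,\pi_*)$. This is a single nonnegative sequence that does not depend on $\varepsilon$, and letting $\varepsilon\to0$ shows that its discounted mean converges to zero. No stability estimate is needed. The Hardy–Littlewood theorem could finish the proof from here, but nonnegativity lets us replace it by one telescoping sum (Lemma 1).

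Two ingredients are borrowed. Summation by parts and the choice $\beta=1-1/N$ are classical, and both occur in Flynn's proof, as does the underlying fact that a large partial sum of bounded terms cannot be isolated. Telescoping a square is the discrete form of a device familiar from work on Barbălat's lemma; see Tao (1997) and the proof of Lemma 6 in Farkas and Wegner (2016).

## 3. 1-optimality and average optimality

**Theorem 1** (Flynn (1976), Theorem 3). *Let incomes be bounded. Suppose that for every $\varepsilon>0$ some member of $\Omega$ is $\varepsilon$-average optimal in $\Omega$. If $\pi_*\in\Omega$ is 1-optimal in $\Omega$, then it is average optimal in $\Omega$.*

Taking $\Omega$ to be the class of all policies gives Flynn's Corollary 2.

**Corollary 1.** *If incomes are bounded and $\varepsilon$-average optimal policies exist for all $\varepsilon>0$, then every 1-optimal policy is average optimal.*

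For a real sequence $x_n=O(n)$, define

$$T_\beta[x_n]=(1-\beta)^2\sum_{n=1}^\infty\beta^{n-1}x_n .$$

The map $T_\beta$ is linear and preserves order. Summing geometric series gives

$$T_\beta[1]=1-\beta,\qquad T_\beta[n]=1,\qquad T_\beta[V^n(s,\pi)]=(1-\beta)V_\beta(s,\pi). \tag{3}$$

**Lemma 1.** *Let $x_0=0$, and suppose that $x_n\ge0$ and $x_n-x_{n-1}\le 2M$ for $n\ge1$. Then*

$$(x_N/N)^2\le4eM\;T_{1-1/N}[x_n],\qquad N\ge2 .$$

**Proof.** We have $x_n^2-x_{n-1}^2\le2x_n(x_n-x_{n-1})\le4Mx_n$. Also, $\beta=1-1/N$ satisfies $\beta^{n-1}\ge1/e$ for $1\le n\le N$. Hence

$$x_N^2\le4M\sum_{n=1}^Nx_n\le4eM\sum_{n=1}^\infty\beta^{n-1}x_n=4eMN^2\,T_\beta[x_n].\qquad\blacksquare$$

**Proof of Theorem 1.** Fix $s\in S$ and $\pi\in\Omega$, suppress $s$, and set

$$x_n=\max\{V^n(\pi),V^n(\pi_*)\}-V^n(\pi_*)=\bigl(V^n(\pi)-V^n(\pi_*)\bigr)^+ .$$

We must show that $x_n/n\to0$. Since $|r_n(\pi)-r_n(\pi_*)|\le2M$, this sequence satisfies the hypotheses of Lemma 1.

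Given $\varepsilon>0$, let $\sigma\in\Omega$ be $\varepsilon$-average optimal in $\Omega$. Applying (2) to both $\pi$ and $\pi_*$, we obtain a constant $C$ such that

$$x_n\le V^n(\sigma)-V^n(\pi_*)+2\varepsilon n+C,\qquad n\ge1. \tag{4}$$

Apply $T_\beta$ and use (3):

$$0\le T_\beta[x_n]\le(1-\beta)\bigl(V_\beta(\sigma)-V_\beta(\pi_*)\bigr)+2\varepsilon+(1-\beta)C .$$

By the 1-optimality of $\pi_*$, the upper limit of the right side as $\beta\to1-$ is at most $2\varepsilon$. The sequence $x_n$ does not depend on $\varepsilon$, so $T_\beta[x_n]\to0$. Lemma 1 now gives $x_N/N\to0$. $\blacksquare$

**Remark 1.** The model enters only through the boundedness of the sequences $r_j(s,\pi)$, so the sizes of $S$ and $A$ are irrelevant. Moreover, $\sigma$ is used only in (4), and it may depend on $s$ and $\pi$ as well as on $\varepsilon$.

This yields Flynn's Corollary 1, in which the hypothesis of $\varepsilon$-average optimality is replaced by the existence of $\lim_nV^n(s,\pi)/n$ for all $s\in S$ and $\pi\in\Omega$. In that case (4) holds when $\sigma$ is whichever of $\pi$ and $\pi_*$ has the larger limit at $s$, and the rest of the proof is unchanged.

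Although we have not needed Flynn's stability estimate, it too follows from Lemma 1. The proof is in Section 5.

**Proposition 1.** *Let $|a_j|\le M$ for all $j$. Let $\underline c$ and $\overline c$ be the lower and upper limits of $n^{-1}\sum_{j=1}^na_j$, and let $\alpha=\liminf_{\beta\to1-}(1-\beta)\sum_{j\ge1}\beta^{j-1}a_j$. Then*

$$(\overline c-\underline c)^2\le4eM(\overline c-\alpha). \tag{5}$$

*In particular, for $\varepsilon>0$, the inequality $\overline c-\alpha<\varepsilon^2/(4eM)$ implies $\alpha-\underline c<\varepsilon$.*

The last assertion is Lemma 1 of Flynn (1976), with $\delta=\varepsilon^2/(4eM)$.

## 4. A counterexample

Examples 3 and 4 of Flynn (1976) show that the hypothesis of $\varepsilon$-average optimality cannot be omitted from Theorem 1. The following example shows the same for the bound on incomes, which entered our proof through the increments of $x_n$.

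**Example 1.** For $n\ge1$, let $g_n=n-2$ if $n\in\{1,2,4,8,\dots\}$, and $g_n=-2$ otherwise. The states are $0,1,2,\dots,\infty$, the actions are 0 and 1, and transitions are deterministic.

- In state 0, action 0 earns nothing and leads to $\infty$, while action 1 earns $g_1$ and leads to state 1.
- In a finite state $j\ge1$, either action earns $g_{j+1}-g_j$ and leads to $j+1$.
- State $\infty$ is absorbing and earns nothing.

Incomes grow at most linearly, so all discounted returns are finite. Only the initial state 0 offers a real choice. From there, a policy $\pi_p$ that starts with action 1 with probability $p$ has $V^n(0,\pi_p)=pg_n$.

Since $g_n\ge-2$, the policy $\pi_1$ is average optimal. Since $\limsup_n g_n/n=1$, the policy $\pi_0$ is not. However,

$$\sum_{k=0}^\infty2^k\beta^{2^k-1}\le2\sum_{k=0}^\infty\ \sum_{2^{k-1}<n\le2^k}\beta^{n-1}=\frac2{1-\beta},$$

and therefore

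$$V_\beta(0,\pi_p)=p(1-\beta)\sum_{n=1}^\infty\beta^{n-1}g_n\le0=V_\beta(0,\pi_0)$$

for all $p$ and $\beta$. Thus $\pi_0$ is 1-optimal.

## 5. Proof of Proposition 1

Put $S_n=\sum_{j=1}^na_j$ and $x_n=(\overline c\,n-S_n)^+$. Since $|\overline c-a_n|\le2M$, Lemma 1 applies. Also,

$$\limsup_n x_n/n=\overline c-\underline c .$$

Write $x_n=\overline c\,n-S_n+y_n$, where $y_n=(S_n-\overline c\,n)^+$. By the definition of $\overline c$, for each $\eta>0$ there is a $C$ with $0\le y_n\le\eta n+C$ for all $n$. Hence $T_\beta[y_n]\to0$ by (3). As $T_\beta[S_n]=(1-\beta)\sum_{j\ge1}\beta^{j-1}a_j$, it follows that

$$\limsup_{\beta\to1-}T_\beta[x_n]=\overline c-\alpha .$$

Taking upper limits in Lemma 1 gives (5).

Finally, (5) forces $\alpha\le\overline c$. So $\overline c-\alpha<\varepsilon^2/(4eM)$ implies $\alpha-\underline c\le\overline c-\underline c<\varepsilon$. $\blacksquare$
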